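\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{{\cal X}}
\newcommand{\U}{{\cal U}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\VaR}{{\sf V@R}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{\bf Sample complexity of Value-at-Risk Stochastic Optimal Control by direct comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the sample complexity theorem of Shapiro and Li for infinite horizon Stochastic Optimal Control (SOC) with the Value-at-Risk measure. We compare the true value function at one state with the empirical value function at a nearby state. This gives a single scalar inequality, and iterating it yields the theorem with its original constants. No continuity or approximation of the value function is needed. We also make explicit the normalization implicit in the original statement, and show that it cannot be omitted.
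\end{abstract}

\section{Introduction}
\label{sec-intr}

Our purpose is to simplify the proof of the main sample complexity result of Shapiro and Li \cite[Theorem 3.1]{SL}. That result concerns a discounted control problem with Lipschitz data and finitely supported noise, in which risk is measured at every stage by the Value-at-Risk. It gives a sample size $N$ for which the solution $V_N$ of the empirical Bellman equation is uniformly close to the true value function $V$. Up to logarithms, this sample size is linear in $(1-\beta)^{-1}$, where $\beta$ is the discount factor.

Dynamic programming with nested coherent risk measures was developed by Ruszczy\'nski \cite{Rus}, and sampled value iteration for risk averse models is analyzed in \cite{YHX}. More recent statistical results cover static risk measures \cite{CL}, optimized certainty equivalents \cite{MT} and asymptotics of empirical dynamic programming \cite{CIM}. For the theorem considered here we know of no proof other than the one in \cite{SL}.

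The obstacle in that proof is that $V$ need not be Lipschitz continuous. It is overcome in three steps. A Lipschitz approximation $\tilde V$ of $V$ is built by value iteration. The true and empirical Bellman operators are shown to be uniformly close at $\tilde V$. Finally, a perturbation estimate involving $V$, $\tilde V$ and $V_N$ converts this into a bound on $\|V-V_N\|_\infty$. A H\"older estimate for $V$, of the kind found in \cite{BS,HP}, could replace the first step, but would still require versions of the other two.

The contributions of this note are as follows.
\begin{itemize}
\item We replace all three steps by one inequality for $|V(x)-V_N(x')|$, read off directly from the two Bellman equations (Lemma \ref{lem-comp}).
\item We obtain the constants of \cite{SL} if either the value function or the stage cost is bounded by one (Theorem \ref{th-main}). The argument in \cite{SL} tacitly uses the first of these conditions. Without any normalization the original statement is false (section \ref{sec-norm}).
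\item As a complement, we show that $V_N=V$ with high probability for a sample size which does not depend on the discount factor (section \ref{sec-exact}).
\end{itemize}
The proof of the theorem is contained in sections \ref{sec-var} and \ref{sec-main}.

From \cite{SL} we keep the probabilistic idea: under a gap condition a single quantile is estimated exactly, and a union bound handles finitely many quantiles. The other ingredients are familiar in other settings. Upper and lower envelopes are the bracketing device of empirical process theory (e.g., \cite[Section 19.2]{vdV}). Comparing two solutions at two different points is the doubling of variables used for Hamilton--Jacobi equations (e.g., \cite{BCD}). Cutting a discounted sum at a finite time, in order to offset expanding dynamics, is used in \cite{SL} and in \cite{HP}. What we add is the observation that envelopes and doubling together make any regularity of $V$ unnecessary.

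Our notation follows \cite{SL}. We write $a\vee b$ for $\max\{a,b\}$ and $[a]_+$ for $a\vee 0$. The sup-norm is $\|\cdot\|_\infty$, and $|A|$ and ${\bf 1}_A$ are the cardinality and the indicator of a set $A$. The space $\bbr^n\times\bbr^m$ carries an arbitrary norm, and $\|x\|=\|(x,0)\|$ for $x\in\bbr^n$. Probability with respect to the random sample is written $\Pr$.

\section{The Value-at-Risk functional}
\label{sec-var}

Let $\Xi$ be a finite set and $\alpha\in(0,1)$. For a probability measure $Q$ on $\Xi$ and $Z:\Xi\to\bbr$, put
\[
\VaR^Q_\alpha(Z):=\min\{z: Q(Z\le z)\ge 1-\alpha\}.
\]
This functional is monotone and translation equivariant. That is, for $\tau\in\bbr$,
\begin{equation}\label{mono}
Z\le Z'+\tau\;\text{ on }\Xi\quad\Longrightarrow\quad \VaR^Q_\alpha(Z)\le \VaR^Q_\alpha(Z')+\tau,
\end{equation}
because then $\{Z'\le z\}\subset\{Z\le z+\tau\}$ for every $z$.

Throughout, $P$ is a probability measure with support $\Xi$, and $P_N$ is the empirical measure of $N$ independent draws from $P$. The gap condition of \cite{SL} reads
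\begin{equation}\label{gap}
\kappa_\alpha:=\min_{A\subset\Xi}|P(A)-(1-\alpha)|>0.
\end{equation}
Call a set $A\subset\Xi$ {\em misjudged} if exactly one of the numbers $P(A)$ and $P_N(A)$ is at least $1-\alpha$. Hoeffding's inequality \cite{Hoe} states that for $t>0$ each of the events $P_N(A)-P(A)\ge t$ and $P_N(A)-P(A)\le -t$ has probability at most $e^{-2Nt^2}$. Hence, for every fixed $A$,
\begin{equation}\label{hoeff}
\Pr(A\text{ is misjudged})\le e^{-2N\kappa_\alpha^2}.
\end{equation}
Let $\nu:=\VaR^P_\alpha(Z)$. If $\VaR^{P_N}_\alpha(Z)>\nu$, then $\{Z\le\nu\}$ is misjudged. If $\VaR^{P_N}_\alpha(Z)<\nu$, then $\{Z<\nu\}$ is misjudged. We have thus proved a one-sided form of \cite[Proposition 2.1]{SL}.

\begin{proposition}\label{pr-one}
Under condition \eqref{gap}, for a fixed $Z:\Xi\to\bbr$ each of the events $\VaR^{P_N}_\alpha(Z)>\VaR^{P}_\alpha(Z)$ and $\VaR^{P_N}_\alpha(Z)<\VaR^{P}_\alpha(Z)$ has probability at most $e^{-2N\kappa_\alpha^2}$.
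\end{proposition}

\section{Infinite horizon SOC with Value-at-Risk}
\label{sec-soc}

Consider nonempty sets $\X\subset\bbr^n$ of states and $\U\subset\bbr^m$ of controls, a bounded cost $c:\X\times\U\times\Xi\to\bbr$, dynamics $\Phi:\X\times\U\times\Xi\to\X$, and $\beta\in(0,1)$. The true and empirical value functions are the bounded solutions of
\begin{equation}\label{bell}
V(x)=\inf_{u\in\U}\VaR^P_\alpha(Z_{x,u}),\qquad
V_N(x)=\inf_{u\in\U}\VaR^{P_N}_\alpha(\hat Z_{x,u}),
\end{equation}
where, for $y=(x,u)$,
\[
Z_y(\xi):=c(y,\xi)+\beta V(\Phi(y,\xi)),\qquad
\hat Z_y(\xi):=c(y,\xi)+\beta V_N(\Phi(y,\xi)).
\]
These solutions exist and are unique, since by \eqref{mono} both Bellman operators are $\beta$-contractions in the sup-norm.

\subsection{Sample complexity}
\label{sec-main}

We work under the assumption made in \cite{SL}.

\begin{assumption}\label{ass-lip}
The set $\X\times\U$ is compact, with diameter $D$. For all $y,y'\in\X\times\U$ and $\xi\in\Xi$,
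\[
|c(y,\xi)-c(y',\xi)|\le L\|y-y'\|,\qquad \|\Phi(y,\xi)-\Phi(y',\xi)\|\le L\|y-y'\|.
\]
\end{assumption}

As in \cite{SL}, the constant $L$ is taken large enough that $\beta L>1$. For $s\ge0$ define
\[
\Delta(s):=\sup\big\{|V(x)-V_N(x')|:\;x,x'\in\X,\;\|x-x'\|\le s\big\},
\]
so that $\Delta(0)=\|V-V_N\|_\infty$. Cover $\X\times\U$ by nonempty subsets $C_1,\dots,C_M$ of diameter at most $r$, and consider the envelopes
\[
Z_i^-(\xi):=\inf_{y\in C_i}Z_y(\xi),\qquad Z_i^+(\xi):=\sup_{y\in C_i}Z_y(\xi).
\]
They are finite and do not depend on the sample. All we ask of the sample is that
\begin{equation}\label{good}
\VaR^P_\alpha(Z_i^+)\le\VaR^{P_N}_\alpha(Z_i^+)\quad\text{and}\quad
\VaR^P_\alpha(Z_i^-)\ge\VaR^{P_N}_\alpha(Z_i^-),\qquad i=1,\dots,M.
\end{equation}

\begin{lemma}\label{lem-comp}
If Assumption \ref{ass-lip} and inequalities \eqref{good} hold, then
\begin{equation}\label{rec}
\Delta(s)\le L(s+r)+\beta\,\Delta\big(L(s+r)\big),\qquad s\ge0.
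\end{equation}
\end{lemma}

\begin{proof}
Denote the right hand side by $\tau$. Let $\|x-x'\|\le s$ and $u\in\U$, and choose $C_i$ containing $(x,u)$. Every $y\in C_i$ lies within $s+r$ of $(x',u)$. So, for each $\xi$, the costs at these two points differ by at most $L(s+r)$, and the next states are at most $L(s+r)$ apart. By the definition of $\Delta$ this gives $|Z_y-\hat Z_{x',u}|\le\tau$ for all $y\in C_i$, that is,
\[
\hat Z_{x',u}-\tau\le Z_i^-\le Z_{x,u}\le Z_i^+\le \hat Z_{x',u}+\tau .
\]
By \eqref{mono} and \eqref{good},
\[
\VaR^P_\alpha(Z_{x,u})\le\VaR^P_\alpha(Z_i^+)\le\VaR^{P_N}_\alpha(Z_i^+)\le\VaR^{P_N}_\alpha(\hat Z_{x',u})+\tau .
\]
The same chain with $Z_i^-$ gives $\VaR^P_\alpha(Z_{x,u})\ge\VaR^{P_N}_\alpha(\hat Z_{x',u})-\tau$. Taking the infimum over $u$, we obtain $|V(x)-V_N(x')|\le\tau$.
\end{proof}

It remains to choose $r$ and iterate \eqref{rec}. We use the standard fact that a set of diameter $D$ in a $d$-dimensional normed space is covered by at most $(1+2D/r)^d$ subsets of diameter at most $r$.\footnote{Take a maximal family of points of the set with mutual distances greater than $r/2$, say $M$ points. The balls of radius $r/2$ around them cover the set. The closed balls of radius $r/4$ are disjoint, and their union $E$ has diameter at most $D+r/2$. The Brunn--Minkowski inequality gives $2^d\vol(E)\le\vol(E-E)$, and $E-E$ lies in a ball of radius $D+r/2$. Hence $2^dM(r/4)^d\le(D+r/2)^d$.}

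\begin{theorem}\label{th-main}
Let Assumption \ref{ass-lip} and condition \eqref{gap} hold, and let $H>0$ satisfy either $\|V\|_\infty\le H$ or $\|c\|_\infty\le H$. For $\e>0$ put
\[
k:=\frac{1}{1-\beta}\left[\log\frac{4H}{\e(1-\beta)}\right]_+,\qquad
B:=\frac{8DL^2(\beta L)^k}{\e(1-\beta)(\beta L-1)} .
\]
If $\delta\in(0,1)$ and
\begin{equation}\label{size}
N\ge\tfrac12\kappa_\alpha^{-2}\left[(n+m)\log(1\vee B)+\log\tfrac2\delta\right],
\end{equation}
then $\Pr\big(\|V-V_N\|_\infty\le\e\big)\ge1-\delta$.
\end{theorem}

\begin{proof}
Take
\[
r:=\frac{\e(1-\beta)(\beta L-1)}{2L^2(\beta L)^k},
\]
so that $B=4D/r$. If $B\le4$, the cover can consist of one set. Otherwise it can be chosen with $M\le(1+B/2)^{n+m}\le B^{n+m}$. By Proposition \ref{pr-one} and \eqref{size}, the probability that one of the $2M$ inequalities \eqref{good} fails is at most $2Me^{-2N\kappa_\alpha^2}\le\delta$. Suppose that they all hold.

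Let $j:=\lfloor k\rfloor+1$, $s_0:=0$ and $s_t:=L(s_{t-1}+r)$. Since $1/L<\beta$, we have
\[
s_t=r(L+\dots+L^t)\le rL^t\,\frac{1-\beta^j}{1-\beta}\quad(1\le t\le j),\qquad
\sum_{t=1}^j\beta^{t-1}L^t\le\frac{L(\beta L)^{k+1}}{\beta L-1}\le\frac{\e(1-\beta)}{2r}.
\]
Therefore $j$ applications of \eqref{rec} give
\begin{equation}\label{iter}
\Delta(0)\le\sum_{t=1}^j\beta^{t-1}s_t+\beta^j\Delta(s_j)\le(1-\beta^j)\frac\e2+\beta^j\Delta(s_j).
\end{equation}
Note also that $2H\beta^j\le2He^{-(1-\beta)k}\le(1-\beta)\e/2$.

If $\|V\|_\infty\le H$, then $\Delta(s_j)\le2H+\Delta(0)$ by the triangle inequality, and \eqref{iter} yields
\[
(1-\beta^j)\Delta(0)\le(1-\beta^j)\e/2+(1-\beta)\e/2\le(1-\beta^j)\e .
\]
If $\|c\|_\infty\le H$, then $|V|$ and $|V_N|$ are at most $H/(1-\beta)$ by \eqref{bell}, so the last term in \eqref{iter} is at most $2H\beta^j/(1-\beta)\le\e/2$. In both cases $\Delta(0)\le\e$.
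\end{proof}

\begin{remark}
Lemma \ref{lem-comp} uses only property \eqref{mono}, so it holds for any pair of monotone and translation equivariant risk functionals. The values of $V$ at two different states are never compared in it. This is why no modulus of continuity is needed.
\end{remark}

\subsection{Normalization}
\label{sec-norm}

The sample size stated in \cite[Theorem 3.1]{SL} is
\begin{equation}\label{orig}
N\ge\tfrac12\kappa_\alpha^{-2}\left[(n+m)\log\tfrac{8DL^2}{\e(1-\beta)(\beta L-1)}+\tfrac{n+m}{1-\beta}\log(\beta L)\log\tfrac{4}{\e(1-\beta)}+\log\tfrac2\delta\right].
\end{equation}
This is exactly \eqref{size} when $H=1$, $\e(1-\beta)\le4$ and $B\ge1$. These three conditions are not listed in \cite{SL}, but the proof given there uses each of them.
\begin{itemize}
\item The error after $k$ value iterations started at zero is bounded by $\beta^k\|V\|_\infty$, and \cite[Lemma 3.1]{SL} takes the last factor to be at most one.
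\item The quantity $(1-\beta)^{-1}\log\frac4{\e(1-\beta)}$ serves as a number of iterations, so it must be nonnegative.
\item The quantity $B^{n+m}$ bounds the cardinality of a nonempty net, so it must be at least one.
\end{itemize}
Thus Theorem \ref{th-main} contains the result of \cite{SL}, with the same constants, and supplies a valid bound for all other values of the parameters. The next two examples show that \eqref{orig}, read with no restrictions, is not sufficient. In the first one $B<1$.

\begin{example}
Let $\Xi=\{0,1\}$, $P(\{1\})=2/3$, $\alpha=\beta=1/2$, $\X=[0,D]$, $\U=\{0\}$, $\Phi\equiv0$, $c(x,u,\xi)=\xi/2$ and $L=3$. Then $\kappa_\alpha=1/6$ and $V\equiv1$. For $\e=1/2$, $\delta=1/4$ and small $D>0$, condition \eqref{orig} allows $N=1$. But for $N=1$ we have $V_N\equiv0$ with probability $1/3$.
\end{example}

In the second example $\e=1$ and all terms of \eqref{orig} are positive. It shows that the scale $H$ cannot be dropped.

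\begin{example}\label{ex-scale}
Let $K$ be a large odd integer, $P$ the uniform distribution on $\Xi=\{1,\dots,K\}$, and $\alpha=1/2$, so that $\kappa_\alpha=1/(2K)$. Put $\beta:=1-K^{-1/2}$, $D:=2\beta^{-K-1}$ and $\X:=[0,D]$. The controls are the numbers $u_A:=D\sum_{i\in A}3^{-i}$, where $A\subset\Xi$ and $|A|<K/2$. Define
\[
c(x,u_A,\xi):=-x,\qquad \Phi(x,u_A,\xi):=\min\big\{D,\;3x+D3^{-\xi}{\bf 1}_A(\xi)\big\}
\]
(a similar truncated expanding map appears in \cite[Proposition 3]{HP}). If ${\bf 1}_A(\xi)\ne{\bf 1}_{A'}(\xi)$, then $|u_A-u_{A'}|\ge D3^{-\xi}/2$. Hence Assumption \ref{ass-lip} holds in the max-norm with $L=5$.

For every control, $Z_{0,u_A}$ equals $\beta V(0)$ on the set $\Xi\setminus A$, whose probability exceeds $1/2$. Therefore $V(0)=\beta V(0)$, and so $V(0)=0$. On the other hand $V_N\le0$, and repeated use of the control $u_\emptyset$ shows that $V_N(D3^{-i})\le-\beta^iD$. Consequently
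\begin{equation}\label{bad}
V_N(0)\le-\beta^{K+1}D=-2\quad\text{if $P_N(A)\ge1/2$ for some $A$ with $|A|<K/2$.}
\end{equation}

Let $K\to\infty$, with $N/K\to\infty$ and $N/K^3\to0$. We claim that such a set $A$ exists with probability tending to one. Let $N_i$ be the number of draws equal to $i$. Form $A$ by taking a more frequent element from each of the $(K-1)/2$ pairs $\{2i-1,2i\}$. Then $P_N(A)\ge1/2$ provided that $\sum_i|N_{2i-1}-N_{2i}|\ge N_K$. The difference $N_1-N_2$ is a sum of independent centered variables bounded by one, with total variance $2N/K\to\infty$. Since $N/K^2=o(\sqrt{N/K})$, the Lindeberg central limit theorem gives $\Pr(|N_1-N_2|\le10N/K^2)\to0$. By Markov's inequality, with probability tending to one at least half of the pairs have a difference exceeding $10N/K^2$, and then the sum above is at least $2N/K$. By Chebyshev's inequality, $\Pr(N_K\le2N/K)\to1$. This proves the claim.

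Now take $\e=1$ and $\delta=1/2$. Since $\log D=O(\sqrt K)$, the least $N$ satisfying \eqref{orig} is of order $K^{5/2}\log K$. For that $N$, the claim and \eqref{bad} give $\Pr(\|V-V_N\|_\infty\ge2)\to1$.
\end{example}

\subsection{Exact recovery}
\label{sec-exact}

For fixed $P$ and $\alpha$, the sample size \eqref{size} grows without bound as $\e\to0$ or $\beta\to1$. That growth can be capped. The reason is that atoms of mass less than $2\kappa_\alpha$ have no influence on the Value-at-Risk, like dummy players in a weighted voting game. Assumption \ref{ass-lip} is not needed here.

\begin{proposition}\label{pr-exact}
Let condition \eqref{gap} hold, $\delta\in(0,1)$ and
$N\ge\tfrac12\kappa_\alpha^{-2}\left[\tfrac{\log2}{2\kappa_\alpha}+\log\tfrac1\delta\right]$.
Then $\Pr(V_N=V)\ge1-\delta$.
\end{proposition}

\begin{proof}
Let $G:=\{\xi:P(\{\xi\})\ge2\kappa_\alpha\}$, so that $|G|\le1/(2\kappa_\alpha)$. By \eqref{gap}, adding one point of $\Xi\setminus G$ to a set cannot move its probability across $1-\alpha$. Hence, for $S\subset G$, the probabilities of all sets $A$ with $A\cap G=S$ lie on the same side of $1-\alpha$. Let $A_S$ be the smallest of these sets if they lie above, and the largest if they lie below. If any of these sets is misjudged, then so is $A_S$. By \eqref{hoeff}, the probability that some subset of $\Xi$ is misjudged is therefore at most $2^{|G|}e^{-2N\kappa_\alpha^2}\le\delta$. When no subset is misjudged, $\VaR^{P_N}_\alpha=\VaR^P_\alpha$, and the two equations \eqref{bell} coincide.
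\end{proof}

\begin{remark}
By Example \ref{ex-scale}, the order $\kappa_\alpha^{-3}$ in Proposition \ref{pr-exact} cannot be improved. So exact recovery does not replace Theorem \ref{th-main}, whose sample size is of order $\kappa_\alpha^{-2}$ when the other parameters are fixed.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta. {\em Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, Boston, 1997.

\bibitem{BS} A. Bernstein and N. Shimkin. Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. {\em Machine Learning}, 81:359--397, 2010.

\bibitem{CL} C. Ch\'avez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

\bibitem{CIM} X. Chen, E. S. Isik and J. Milz. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520, 2026.

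\bibitem{HP} H. Harder and S. Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{MT} O. Mortensen and M. S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.

\bibitem{Rus} A. Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. {\em Mathematical Programming}, 125:235--261, 2010.

\bibitem{SL} A. Shapiro and Y. Li. Risk-averse formulations of Stochastic Optimal Control and Markov Decision Processes. arXiv preprint, May 2025.

\bibitem{vdV} A. W. van der Vaart. {\em Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{YHX} P. Yu, W. B. Haskell and H. Xu. Approximate value iteration for risk-aware Markov decision processes. arXiv:1701.01290, 2017.

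\end{thebibliography}

\end{document}
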